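\documentclass[times,authoryear,a4paper,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Op}{\mathcal{O}_p}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Convergence Rate for the Factor CAW Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large realized volatility matrices can be forecast by extracting a few factors and fitting a conditional autoregressive Wishart (CAW) model to their covariance matrices. Shen, Yao and Li bound the effect of estimating the factors on the fitted parameters by $\Op(A^{1/2}B^{5/2})$, where $A$ measures the error of the realized matrices and $B\ge1$ the size of the factor volatilities. We give a short self-contained proof with the smaller bound $\Op(A^{1/2}B^{3/2})$. An induction in the positive semidefinite order and a comparison of two maxima replace the analysis of the perturbed score. The regularity conditions left implicit in the original argument are stated and discussed.
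\end{abstract}

\begin{keyword}
Realized covariance matrices \sep Factor model \sep Wishart likelihood \sep Loewner order
\JEL C13 \sep C38 \sep C55
\end{keyword}
\end{frontmatter}

\section{Introduction}
\noindent
Portfolio choice and risk management require covariance forecasts for many assets at once. Intraday prices give an estimate of each day's volatility matrix, but a dynamic model for the whole matrix has too many parameters. A common remedy is to model a small matrix of factor volatilities. Since that matrix is itself estimated, one needs to know how much its error moves the fitted parameters.

\citet{TWYZ11} introduce a matrix factor model for this purpose and fit a vector autoregression to the factors. \citet{GGL12} propose the conditional autoregressive Wishart (CAW) model, whose forecasts are always positive definite. \citet{SYL15} combine the two. Their Theorem 1 bounds the error of the estimated factor matrices. Their main result, Theorem 2, states that the maximum likelihood estimators based on the estimated and the true factors differ by $\Op(A^{1/2}B^{5/2})$. Its proof bounds the CAW recursion as a linear operator, estimates the difference of the two likelihoods and then the derivatives of that difference, and expands the score equations.

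In this article, we prove both theorems with smaller bounds and without estimating any derivative of the likelihood difference. First, a direct calculation shows that the factor matrices have error $\Op(AB^2)$, with no square root. Second, the CAW recursion preserves relative errors in the positive semidefinite order, so the likelihoods differ by $\Op(AB^3)$. This step needs no stability property of the recursion. Third, a function that falls quadratically from its maximum has a maximizer that moves by at most a multiple of the square root of a uniform perturbation. This gives $\Op(A^{1/2}B^{3/2})$. The saving comes from taking the square root at the last step rather than the first.

The ingredients are classical, and our contribution is to combine them. The first step follows the outline of \citet{TWYZ11} and \citet{SYL15}, with the eigenvector bound of \citet{DK70} in the form of \citet{YWS15}. The second is an instance of the nonexpansiveness of order preserving subhomogeneous maps in the metric of \citet{T63}; see \citet{AGLN06}. The third is standard in optimization \citep{AW93,BS00}, and \citet{HP93} advocate such comparisons in place of score equations. We prove each of these steps in the form needed.

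In related work, \citet{ZJZL22} compare feasible and ideal estimators in the same factor model with a matrix-F likelihood. \citet{YLLL26} bound the effect of volatility estimation on least squares in a low-rank matrix autoregression. These results concern other criteria. Our comparison of proofs is with the arXiv version of \citet{SYL15}.

Section 2 describes the model and Section 3 states the theorems. Section 4 examines their conditions, and Section 5 concludes. The Appendix contains the complete proofs.

\section{Methodology}
\subsection{Model setup}
\noindent
Let $\Sig_x(t)$ be the integrated volatility matrix of $d$ assets on day $t=1,\dots,T$, and let $\hat\Sig_x(t)$ be a symmetric estimator of it with intraday sample size $n$. \citet{SYL15} use the estimator of \citet{TWC13}. The price process, the microstructure noise and the choice of estimator matter below only through Condition (A3).

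\subsection{Matrix factor model}
\noindent
The model is
\begin{equation}\label{factor}
\Sig_x(t)=\bA\Sig_f(t)\bA'+\Sig_0,\qquad \bA'\bA=\bI_r,
\end{equation}
with positive definite $r\times r$ matrices $\Sig_f(t)$. \citet{SYL15} take the constant matrix $\Sig_0$ to be positive definite. We also allow it to be positive semidefinite, for a reason given in Section \ref{wishart}.

Let $\bZ_t$ and $\hat\bZ_t$ be $\Sig_x(t)$ and $\hat\Sig_x(t)$ minus their respective averages over $t$, and put
\[
\bar\bS_x=\frac1T\sum_{t=1}^T\bZ_t^2,\qquad
\bar{\hat\bS}_x=\frac1T\sum_{t=1}^T\hat\bZ_t^2 .
\]
Write $\lambda_j$ and $\hat\lambda_j$ for their eigenvalues in decreasing order, with orthonormal eigenvectors $\ba_j$ and $\hat\ba_j$. When $\lambda_r>0$, the vectors $\ba_1,\dots,\ba_r$ span the column space of $\bA$. As in the original Theorem 1, we rotate the factors so that $\bA=(\ba_1,\dots,\ba_r)$, and set $\hat\bA=(\hat\ba_1,\dots,\hat\ba_r)$. The true and estimated factor matrices are
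\[
\bY_t=\bA'\Sig_x(t)\bA=\Sig_f(t)+\bA'\Sig_0\bA,\qquad
\hat\bY_t=\hat\bA'\hat\Sig_x(t)\hat\bA .
\]
They are denoted by $\tilde\Sig_f(t)$ and $\hat\Sig_f(t)$ in \citet{SYL15}.

\subsection{CAW likelihood}
\noindent
The CAW$(p,q)$ model treats $\bY_t$, given its past, as Wishart with $\nu$ degrees of freedom and mean
\begin{equation}\label{rec}
\bS_t=CC'+\sum_{i=1}^pB_i\bS_{t-i}B_i'+\sum_{j=1}^qA_j\bY_{t-j}A_j' .
\end{equation}
The coefficient matrices may be diagonal or unrestricted. Collect their free entries in $\gamma$ and let $\theta=(\nu,\gamma)$. The recursion starts from $\bS_t=\bY_t$ for $t\le m=\max(p,q)$; the proofs apply equally to fixed positive definite starting values. The log-likelihood is
\begin{equation}\label{lik}
\cL(\theta)=\varphi(\nu)+\frac{\nu-r-1}{2}\,\ell-\frac{\nu}{2}\,Q(\gamma),
\end{equation}
where $\varphi(\nu)=\frac{\nu r}{2}\ln\frac\nu2-\ln\Gamma_r(\frac\nu2)$, $\Gamma_r$ is the multivariate gamma function, and
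\[
\ell=\frac1T\sum_{t=1}^T\ln\det\bY_t,\qquad
Q(\gamma)=\frac1T\sum_{t=1}^T\{\ln\det\bS_t+\tr(\bS_t^{-1}\bY_t)\}.
\]
When all $\hat\bY_t$ are positive definite, substituting them for $\bY_t$ defines $\hat\bS_t$, $\hat\ell$, $\hat Q$ and $\hat\cL$. Let $\tilde\theta$ and $\hat\theta$ maximize $\cL$ and $\hat\cL$ over a parameter set $\Theta$, and write $\Delta=\hat\ell-\ell$.

\section{Asymptotic theory}
\noindent
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf U\preceq\mathbf V$ when $\mathbf V-\mathbf U$ is positive semidefinite. Limits are taken as $n,d,T\to\infty$, with $r,p,q$ and $\Theta$ fixed. The rates are $A=A(d,T,n)$ and $B=B(T)\ge1$. We keep the numbering of \citet{SYL15}, whose sparsity condition (A1) is not needed once (A3) is given.
\begin{itemize}
\item[(A2)] $\|\Sig_0\|$ is bounded and $\max_{t\le T}\Sig_{f,jj}(t)=\Op(B)$ for $j\le r$.
\item[(A3)] $\max_{t\le T}\|\hat\Sig_x(t)-\Sig_x(t)\|=\Op(A)$, and $AB^5\to0$.
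\item[(A4)] Up to the rotation of the factors, $(\bY_t)$ is one stationary ergodic process, whose law does not depend on $d,T,n$.
\item[(A5)] $\Theta$ is compact.
\item[(A6)] The Hessian $\nabla^2\cL(\theta)$ has a deterministic limit $D(\theta)$, nonsingular at every $\theta\in\Theta$.
\end{itemize}
The original Theorem 2 lists only (A1)--(A5), but its proof invokes (A6). It also relies on conditions that are not listed, which we make precise as follows.
\begin{itemize}
\item[(C1)] The gap $g=\min_{j\le r}(\lambda_j-\lambda_{j+1})$ satisfies $1/g=\Op(1)$, and signs are chosen so that $\ba_j'\hat\ba_j\ge0$.
\item[(C2)] Throughout $\Theta$, $C$ is nonsingular and $\nu>r-1$.
\item[(C3)] The convergence in (A6) is uniform on $\Theta$, in probability. With probability tending to one, $\tilde\theta$ is interior to $\Theta$ and the segment from $\tilde\theta$ to $\hat\theta$, when the latter is defined, lies in $\Theta$.
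\end{itemize}
The original proof needs (C1) for its eigenvector bound. It uses (C2) to define the likelihood and to bound $\bS_t^{-1}$. Condition (C3) corresponds to its last step, which sets both scores to zero and expands about $\tilde\theta$ with a negligible remainder. The segment requirement is automatic for convex $\Theta$, and it does not ask that the two estimators be close.

\begin{thm}\label{t1}
Under (A2), (A3) and (C1),
\[
\|\bA'\hat\bA-\bI_r\|=\Op(AB),\qquad
\max_{t\le T}\|\hat\bY_t-\bY_t\|=\Op(AB^2).
\]
\end{thm}

\begin{thm}\label{t2}
Assume (A2)--(A6) and (C1)--(C3).
\begin{itemize}
\item[(a)] If $\Sig_0$ is positive definite, then all $\hat\bY_t$ are positive definite with probability tending to one, and
\[
\|\hat\theta-\tilde\theta\|=\Op(A^{1/2}B^{3/2}).
\]
\item[(b)] If $\Sig_0$ is positive semidefinite and all $\hat\bY_t$ are positive definite with probability tending to one, then
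\[
\|\hat\theta-\tilde\theta\|=\Op(A^{1/2}B^{3/2}+|\Delta|).
\]
\end{itemize}
\end{thm}

Since $AB\to0$, Theorem \ref{t1} implies the original bound $\Op(A^{1/2}B^{3/2})$ for the factor matrices. Since $B\ge1$, Theorem \ref{t2}(a) implies the original bound $\Op(A^{1/2}B^{5/2})$ for the whole parameter, including $\nu$.

\section{Discussion of the conditions}
\noindent
The proofs do not use this section. Its examples concern estimators known only to satisfy (A3).

\subsection{Eigenvalue gaps}
\noindent
Theorem \ref{t1} fails without a gap condition. Let $r=2$, let $s_t$ alternate between $1$ and $2$, and take $\Sig_0=\diag(1,2,1,\dots,1)$ and
\begin{align*}
\Sig_x(t)&=\Sig_0+s_t\diag(1+A,1,0,\dots,0),\\
\hat\Sig_x(t)&=\Sig_0+s_t\diag(1,1+A,0,\dots,0).
\end{align*}
Conditions (A1)--(A3) hold with $B=1$ and any positive $A\to0$. However, the two leading eigenvectors are exchanged, so $\hat\bY_t-\bY_t=\diag(1,-1)$ for all $t$.

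\subsection{Nonconvex parameter sets}
\noindent
The usual identification condition also gives the second sentence of (C3). Suppose that $\cL$ converges uniformly in probability to a deterministic function whose unique maximizer $\theta_0$ is interior. If $\Delta=o_p(1)$, as in case (a), then \eqref{lik} and Lemma \ref{l1} show that $\hat\cL$ has the same uniform limit. Both estimators therefore converge to $\theta_0$, and with probability tending to one they lie in a ball contained in $\Theta$.

\subsection{Exactly Wishart factors}\label{wishart}
\noindent
A positive definite $\Sig_0$ keeps $\bY_t$ away from singular matrices, whereas a Wishart law does not. In the setting of \citet{SYL15}, \eqref{lik} must therefore be read as a quasi-likelihood. Our proofs never use the Wishart law, and part (b) covers the other reading, in which that law is exact and $\Sig_0\bA=0$.

In that case, let $\nu_0$ be the true degrees of freedom and $\alpha=(\nu_0-r+1)/2$, with the true parameter in $\Theta$. If $\mathbf W$ is Wishart with $\nu_0$ degrees of freedom and scale $\bI_r$, each diagonal entry of $\mathbf W^{-1}$ is distributed as $1/\chi^2_{2\alpha}$ \citep[Section 3.2]{M82}. As the conditional mean of $\bY_t$ is bounded below,
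\[
P(\|\bY_t^{-1}\|>x)=\mathcal O(x^{-\alpha}),\qquad
\max_{t\le T}\|\bY_t^{-1}\|=\Op(T^{1/\alpha}).
\]
By Theorem \ref{t1} and inequality \eqref{logdet} below, the conclusion of part (a) then holds whenever $ABT^{2/\alpha}$ is bounded. If $\nu_0>r+1$, then $E\|\bY_t^{-1}\|<\infty$ and $AB^2T^{1/\alpha}\to0$ suffices.

The term $|\Delta|$ cannot be removed in general. Suppose $\Theta$ is the product of an interval for $\nu$ and a set for $\gamma$, and both estimators are interior. The equations for $\nu$ are $2\varphi'(\tilde\nu)+\ell=\min Q$ and $2\varphi'(\hat\nu)+\hat\ell=\min\hat Q$. Subtracting them and using Lemma \ref{l1} gives
\begin{equation}\label{converse}
|\Delta|\le2\max|\varphi''|\;|\hat\nu-\tilde\nu|+\Op(AB^3).
\end{equation}
In this situation the rate $\Op(A^{1/2}B^{5/2})$ holds if and only if $\Delta$ is of that order.

For an instance of failure, take $r=1$, $p=q=0$ and $\Sig_x(t)=\diag(Y_t,1,\dots,1)$, with $Y_t$ independent $\chi^2_{\nu_0}/\nu_0$ variables. Form $\hat\Sig_x(t)$ by multiplying the smallest $Y_t$ by $\exp(-T)$ and leaving the others unchanged. Here $D(\nu_0,1)=\diag(\varphi''(\nu_0),-2\nu_0)$ is negative definite. All conditions of part (b) hold with $A=T^{-1/\alpha}$, $B=\ln T$ and $\Theta$ a small rectangle centered at $(\nu_0,1)$, and $\tilde\theta$ converges to that center. Since $\Delta=-1$, inequality \eqref{converse} rules out $\hat\theta-\tilde\theta=o_p(1)$.

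\section{Conclusions}
\noindent
The convergence rate of the factor CAW estimator follows from a uniform bound on the values of the likelihood and the curvature supplied by (A6). The argument covers all orders $(p,q)$ and unrestricted coefficient matrices, and improves the original rate by a factor $B$. We do not claim that the resulting rate is optimal.

\appendix
\section{Proof of theorems}
\noindent
Put
\[
e=\max_{t\le T}\|\hat\Sig_x(t)-\Sig_x(t)\|,\qquad
M=e+\max_{t\le T}\|\Sig_x(t)\|,\qquad
\delta=\max_{t\le T}\|\hat\bY_t-\bY_t\|.
\]
Then $M$ bounds the norms of $\Sig_x(t)$, $\hat\Sig_x(t)$, $\bY_t$ and $\hat\bY_t$. Since $\|\Sig_x(t)\|\le\tr\Sig_f(t)+\|\Sig_0\|$, Conditions (A2) and (A3) give $e=\Op(A)$ and $M=\Op(B)$.

\begin{proof}[Proof of Theorem \ref{t1}]
The identity $\hat\bZ_t^2-\bZ_t^2=\hat\bZ_t(\hat\bZ_t-\bZ_t)+(\hat\bZ_t-\bZ_t)\bZ_t$ gives
$\eta:=\|\bar{\hat\bS}_x-\bar\bS_x\|\le8Me$. By Weyl's inequality, $|\hat\lambda_j-\lambda_j|\le\eta$. For $j\le r$, let $c_j=\ba_j'\hat\ba_j\in[0,1]$. Expanding $\hat\ba_j$ in the basis $(\ba_k)$, we find
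\[
g\sqrt{1-c_j^2}\le\|(\bar\bS_x-\lambda_j\bI_d)\hat\ba_j\|
\le\|(\bar\bS_x-\bar{\hat\bS}_x)\hat\ba_j\|+|\hat\lambda_j-\lambda_j|\le2\eta .
\]
Thus $\|\hat\ba_j-\ba_j\|^2=2(1-c_j)\le2(1-c_j^2)\le8\eta^2/g^2$, and
\[
\|\bA'\hat\bA-\bI_r\|\le\|\hat\bA-\bA\|\le\sqrt{8r}\,\eta/g=\Op(AB).
\]
Changing the three factors of $\bA'\Sig_x(t)\bA$ one at a time gives $\delta\le e+2M\|\hat\bA-\bA\|=\Op(AB^2)$.
\end{proof}

\noindent
The next two lemmas are stated under the conditions of Theorem \ref{t2}(b). The first uses neither (A6) nor (C3). We work on the event that all $\hat\bY_t$ are positive definite.

\begin{lem}\label{l1}
$\rho:=\sup_{\theta\in\Theta}|\hat Q(\gamma)-Q(\gamma)|=\Op(AB^3)$.
\end{lem}

\begin{proof}
Let $w>0$ be the least eigenvalue among the matrices $CC'$, $\theta\in\Theta$, and the $2m$ starting values. By \eqref{rec}, $\bS_t\succeq w\bI_r$ and $\hat\bS_t\succeq w\bI_r$ for all $t$ and $\theta$. Conditions (A4), (A5), (C2) and $\delta=o_p(1)$ give $1/w=\Op(1)$. Choose a constant $K\ge1$ with $\sum_jA_jA_j'\preceq K\bI_r$ on $\Theta$, and set $\varepsilon=K\delta/w$.

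We claim that $\hat\bS_t-\bS_t\preceq\varepsilon\bS_t$. For $t\le m$ this follows from $\hat\bS_t-\bS_t\preceq\delta\bI_r$. For $t>m$, induction and $K\delta\bI_r\preceq\varepsilon CC'$ give
\[
\hat\bS_t-\bS_t
\preceq\varepsilon\sum_{i=1}^pB_i\bS_{t-i}B_i'+\delta\sum_{j=1}^qA_jA_j'
\preceq\varepsilon\Big(\sum_{i=1}^pB_i\bS_{t-i}B_i'+CC'\Big)
\preceq\varepsilon\bS_t .
\]
Exchanging the two samples gives $\bS_t\preceq(1+\varepsilon)\hat\bS_t$, that is, $\hat\bS_t^{-1}\preceq(1+\varepsilon)\bS_t^{-1}$. Hence $\ln\det\hat\bS_t-\ln\det\bS_t\le r\varepsilon$, and
\[
\tr(\hat\bS_t^{-1}\hat\bY_t)-\tr(\bS_t^{-1}\bY_t)
\le\tr\{\bS_t^{-1}(\hat\bY_t-\bY_t+\varepsilon\hat\bY_t)\}
\le r(\delta+\varepsilon M)/w .
\]
Both bounds also hold with the samples exchanged. Averaging over $t$ and applying Theorem \ref{t1}, we obtain $\rho\le r\varepsilon+r(\delta+\varepsilon M)/w=\Op(AB^3)$.
\end{proof}

\begin{lem}\label{l2}
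There is a constant $\kappa>0$ such that, with probability tending to one,
\[
\cL(\tilde\theta)-\cL(\hat\theta)\ge\kappa\|\hat\theta-\tilde\theta\|^2 .
\]
\end{lem}

\begin{proof}
By (C2), $\cL$ is smooth near $\Theta$, so the uniform limit $D$ is continuous. By (A5) and (A6), its eigenvalues have absolute value at least $3\kappa$ on $\Theta$, for some $\kappa>0$. With probability tending to one, $\nabla^2\cL$ therefore has no eigenvalue in $(-2\kappa,2\kappa)$ anywhere on $\Theta$. At the interior maximum $\tilde\theta$, the gradient vanishes and the largest eigenvalue of $\nabla^2\cL$ is nonpositive. This eigenvalue is continuous in $\theta$, so it is at most $-2\kappa$ along the whole segment from $\tilde\theta$ to $\hat\theta$. Taylor's formula gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For (b), let $h=\|\hat\theta-\tilde\theta\|$ and $\bar\nu=\max_\Theta\nu$. Lemma \ref{l2}, the inequality $\hat\cL(\hat\theta)\ge\hat\cL(\tilde\theta)$ and \eqref{lik} give, with probability tending to one,
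\[
\kappa h^2\le(\hat\cL-\cL)(\hat\theta)-(\hat\cL-\cL)(\tilde\theta)
\le\tfrac12|\Delta|\,h+\bar\nu\rho .
\]
Therefore $h\le|\Delta|/(2\kappa)+(\bar\nu\rho/\kappa)^{1/2}$, and Lemma \ref{l1} proves (b).

For (a), note that the eigenvalues of $\bY_t^{-1/2}\hat\bY_t\bY_t^{-1/2}$ are within $\delta\|\bY_t^{-1}\|$ of one. Whenever $\delta\max_{t\le T}\|\bY_t^{-1}\|\le1/2$, all $\hat\bY_t$ are thus positive definite and
\begin{equation}\label{logdet}
|\Delta|\le\frac{2r\delta}{T}\sum_{t=1}^T\|\bY_t^{-1}\| .
\end{equation}
If $\Sig_0$ is positive definite, then $\|\bY_t^{-1}\|\le\|\Sig_0^{-1}\|$ by \eqref{factor}. By (A4), the law of $\|\bY_t^{-1}\|$ does not depend on $t,d,T,n$, so one constant bounds it almost surely throughout. As $\delta=o_p(1)$, inequality \eqref{logdet} applies with probability tending to one. It gives $\Delta=\Op(AB^2)=\Op(A^{1/2}B^{3/2})$, and (a) follows from (b).
\end{proof}

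\end{document}
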